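# Edge-count tests and a dichotomy for multi-sample hypotheses preserved by data processing

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based multi-sample tests are designed for one null hypothesis, the equality of all distributions. We consider every null hypothesis about a fixed number $K$ of distributions that remains true when the same random transformation is applied to all samples. From the within-sample and between-sample edge counts we construct a test whose level is guaranteed on any sample space and for any graph built without the labels. For data with $m$ categories and a fixed separation in total variation, we then find the order of the optimal sample size for all these hypotheses. Whenever alternatives exist, and except at two critical separations, it is either $m^{2/3}$ or $m/\log m$. Linear relations among the distributions decide which case holds, and in the first case the edge-count test attains the optimal order. For example, at small separations, testing whether the samples are mixtures of $r<K$ unknown populations takes order $m^{2/3}$ observations for $r\le2$ and order $m/\log m$ for $r\ge3$. The dichotomy extends to cubes and compact manifolds under a Lipschitz condition on the alternatives.

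## 1 Introduction

When several samples are compared, it is often clear in advance that they differ, and the question is how they are related. Suppose we observe $K\ge2$ independent samples $Y_{i1},\dots,Y_{in_i}\stackrel{iid}{\sim}F_i$, and write $F=(F_1,\dots,F_K)$. For a nonempty class $\mathcal H$ of such tuples, we consider

$$H_0:F\in\mathcal H\quad\text{versus}\quad H_1:F\notin\mathcal H.\tag{1}$$

We call $\mathcal H$ *stable* if $F\in\mathcal H$ implies $FQ=(F_1Q,\dots,F_KQ)\in\mathcal H$ for every Markov kernel $Q$ between standard Borel spaces. Thus binning, feature extraction and added noise cannot make a true stable hypothesis false. Equality of the $F_i$ is stable, and so are the following hypotheses.

- **Disease stages.** Each intermediate stage is a mixture of the first and last stages, with unknown weights.
- **Survey groups.** All groups of respondents are mixtures of the same $r$ unknown populations. A weaker hypothesis is that the $F_i$ span a linear space of dimension at most $r$.
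- **Risk pooling.** The portfolios are similar, in that no rule can identify the portfolio of a claim with error probability below a given value.

Graph-based tests of equality go back to [11]. Their consistency was studied in [12], and their sensitivity to scale differences was improved in [6]. Multi-sample versions include [13, 17, 18], and recent results on null limits appear in [2, 24]. Song and Chen [20] proposed using all within-sample and between-sample edge counts together, in order to retain as much information as they could. This raises two questions. Which hypotheses can these counts test? Is there a hypothesis that is easy to test by other means but out of their reach?

Optimal sample sizes are known for several individual problems with $m$ categories. Testing equality of two distributions takes order $m^{2/3}$ observations [3, 5, 22]. The same holds for testing whether a third distribution is a mixture of two others [1]. Estimating their total variation distance takes order $m/\log m$ [21], as does testing equality with a $\chi^2$ tolerance [8]. The closest general result is the canonical tester of [22], which is nearly optimal for symmetric properties under a continuity condition. It does not identify the sample size that a given property needs. Rank-based inference on the number of mixture components is developed in [14, 15].

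We answer both questions for stable hypotheses, with $K$ fixed. For $m$ categories and a fixed separation, there are only two nontrivial orders of sample size, $m^{2/3}$ and $m/\log m$, apart from two critical separations that we do not treat. We give an explicit criterion for which order holds (Theorem 4.2). In every problem of the first kind, a test based on one and the same matrix of edge counts attains the optimal order. The matrix is computed on the graph that joins observations in the same category. The test is also valid on any other graph built without the labels, such as the minimum spanning tree (MST).

## 2 New test statistics

The *relations* of a tuple form the subspace

$$\ker F=\Big\{a\in\mathbb R^K:\sum_ia_iF_i=0\Big\}\subset\mathbf 1^\perp .$$

The *linear hull* of a stable hypothesis is

$$\mathcal H^{\rm lin}=\{F:\ker F\supset\ker F'\text{ for some }F'\in\mathcal H\}.$$

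It is stable and contains $\mathcal H$. We call $\mathcal H$ *linear* if $\mathcal H=\mathcal H^{\rm lin}$. Fix any family $\mathcal V$ of subspaces of $\mathbf 1^\perp$ such that

$$\mathcal H^{\rm lin}=\{F:\ker F\supset V\text{ for some }V\in\mathcal V\}.$$

One choice is $\mathcal V=\{\ker F':F'\in\mathcal H\}$.

Under (1) the labels need not be exchangeable, so the permutation null distribution is unavailable. Instead we discard a vanishing fraction of the data, which makes the labels conditionally independent. Assume $n_i\ge8$ and put $\nu_i=n_i-n_i^{2/3}\ge n_i/2$. Draw independent $N_i\sim{\rm Poi}(\nu_i)$ and keep the first $N_i$ observations of sample $i$. If some $N_i>n_i$, our tests do not reject.

Pool the retained observations in random order as $X_1,\dots,X_N$. Let $G$ be a graph with weights $A_{uv}\ge0$, constructed from them without the labels. Let $R_{ij}$ be the total weight of the edges with one endpoint in sample $i$ and the other in sample $j$. Put $\|G\|^2=\sum_{u<v}A_{uv}^2$. For an unweighted graph this is the number of edges $|G|$.

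Let $\Pi_V$ be the orthogonal projection onto $V$, and let $e_1,\dots,e_K$ be the standard basis. Define

$$z_i(V)=\frac{\min_l\nu_l}{\nu_i}\,\Pi_Ve_i,\qquad T(V)=\sum_{i\le j}R_{ij}\langle z_i(V),z_j(V)\rangle,\qquad T=\inf_{V\in\mathcal V}T(V).$$

The *edge-count test* rejects $\mathcal H$ when

$$T>\|G\|/\sqrt\alpha.\tag{2}$$

Throughout, $\alpha\in(0,1/3]$ is fixed.

**Theorem 2.1.** *For any sample space, any graph built without the labels and any $F\in\mathcal H^{\rm lin}$, test (2) rejects with probability at most $\alpha$. If the cutoff is multiplied by $\sqrt K$ and all stable hypotheses are tested on the same graph, the probability of rejecting at least one true hypothesis is at most $\alpha$.*

The proof is in Appendix A.

For equal sample sizes, $T(V)={\rm tr}(\Pi_V\mathbf R)$, where the symmetric matrix $\mathbf R$ has diagonal entries $R_{ii}$ and off-diagonal entries $R_{ij}/2$. For the hypothesis of equality, $T$ is the centered total of the within-sample counts. For the hypothesis that the span has dimension at most $r$, we can take all $(K-r)$-dimensional subspaces of $\mathbf 1^\perp$. Then $T$ is the sum of the $K-r$ smallest eigenvalues of $\mathbf R$ compressed to $\mathbf 1^\perp$.

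## 3 Asymptotics and normal cutoffs

The cutoff in (2) is conservative. For an unweighted graph, let $\|A\|$ be the spectral norm of its adjacency matrix, and set

$$\hat\sigma^2(V)=\sum_{i\le j}R_{ij}\langle z_i(V),z_j(V)\rangle^2,\qquad\kappa=\|A\|^{1/2}|G|^{3/4},\qquad Z=\inf_{V\in\mathcal V}\frac{T(V)}{\sqrt{\max\{\hat\sigma^2(V),\kappa\}}}.$$

Let $z_\alpha$ be the upper $\alpha$ quantile of $N(0,1)$.

**Theorem 3.1.** *Consider any sequence of sample spaces and tuples in $\mathcal H^{\rm lin}$, with $\min_in_i\to\infty$. If $\|A\|^2/|G|\to0$ in probability, then $\limsup\mathsf P(Z>z_\alpha)\le\alpha$.*

For fixed $k$, the condition holds for the $k$-MST and the $k$-nearest neighbor graph whenever the maximum degree $\Delta$ is $o_P(N)$. Indeed, both graphs can be oriented with out-degrees at most $k$, which gives $\|A\|^2\le4k\Delta$.

We measure separation by

$$D(F,F')=\frac1K\sum_i{\rm TV}(F_i,F_i'),\qquad D(F,\mathcal H)=\inf_{F'\in\mathcal H}D(F,F'),$$

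where $F'$ is on the same space as $F$. Stability gives

$$D(FQ,\mathcal H)\le D(F,\mathcal H).\tag{3}$$

**Theorem 3.2.** *Let $F$ be a fixed tuple on a complete separable metric space with $D(F,\mathcal H^{\rm lin})>0$. Let the sample sizes tend to infinity with positive limiting proportions. Suppose that $G$ is unweighted and that, for a constant $\Delta$, its degrees lie in $[1,\Delta]$ with probability tending to one. Suppose also that, for each $\delta>0$, only $o_P(N)$ edges are longer than $\delta$. Then test (2) and the test $\{Z>z_\alpha\}$ both have power tending to one.*

These graph conditions are standard properties of the Euclidean MST for data with densities in $\mathbb R^d$. Both theorems are proved in Appendix A.

## 4 Optimal sample sizes

Let the sample space be $\{1,\dots,m\}$, and let $n_1=\dots=n_K=n$. Define $n^*(m,\varepsilon)$ as the least $n$ for which some test has level $\alpha$ on $\mathcal H$ and power at least $1-\alpha$ at every $F$ with $D(F,\mathcal H)\ge\varepsilon$. The test may be any randomized function of the data.

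If category $j$ contains $q_j$ pooled observations, give each pair in it the weight $2/q_j$, and give all other pairs weight zero. We call this the *category graph*. Its weights are the edge probabilities of a uniform spanning tree on each category, as in [7]. For equality of two samples, $T$ on this graph is half the statistic of [5].

We first show that all nontrivial linear hypotheses have the same difficulty.

**Theorem 4.1.** *There are positive constants $c,C,\varepsilon_0,m_0$, depending only on $K$ and $\alpha$, such that the following hold.*

*(a) Let $0<\varepsilon\le1$. On the category graph, test (2) has power at least $1-\alpha$ whenever $D(F,\mathcal H^{\rm lin})\ge\varepsilon$ and*
$$n\ge C\big(m^{2/3}\varepsilon^{-4/3}+m^{1/2}\varepsilon^{-2}\big).$$

*(b) If $\mathcal H$ is linear and does not contain every tuple, then for $m\ge m_0$ and $0<\varepsilon\le\varepsilon_0$,*
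$$n^*(m,\varepsilon)\ge c\big(m^{2/3}\varepsilon^{-4/3}+m^{1/2}\varepsilon^{-2}\big).$$

The proof is in Appendix B. For a general stable hypothesis, define

$$\varepsilon_1=\sup_{F\in\mathcal H^{\rm lin}}D(F,\mathcal H),\qquad\varepsilon_2=\sup_FD(F,\mathcal H),$$

where both suprema run over tuples on finite sets of any size. Then $0\le\varepsilon_1\le\varepsilon_2\le1$, and there are no alternatives when $\varepsilon>\varepsilon_2$. The following is our main result.

**Theorem 4.2.** *Fix $K$, a stable hypothesis $\mathcal H$ and $\varepsilon>0$, and let $m\to\infty$.*

*(a) If $\varepsilon<\varepsilon_1$, then $n^*(m,\varepsilon)\asymp m/\log m$.*

*(b) If $\varepsilon_1<\varepsilon<\varepsilon_2$, then $n^*(m,\varepsilon)\asymp m^{2/3}$, and test (2) on the category graph attains this order.*

*The implied constants may depend on $K$, $\alpha$, $\mathcal H$ and $\varepsilon$.*

The lower bounds are proved in Appendix C and the upper bounds in Appendix D.

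**Remark 4.3.** Suppose that some procedure tests $\mathcal H$ at separation $\varepsilon$ with $o(m/\log m)$ observations. Then $\varepsilon\ge\varepsilon_1$, so the edge counts test $\mathcal H$ with $O(m^{2/3})$ observations at every larger separation. In this sense the counts suffice for every stable hypothesis that is easy to test.

**Remark 4.4.** Two facts drive part (a). First, if a stable hypothesis contains a tuple, it contains all finite tuples that satisfy the same relations and have likelihood ratios close enough to one. Second, with fewer than $cm/\log m$ observations, these nearly equal distributions can imitate approximate copies of any finite tuple satisfying those relations. So only the relations can be checked.

The result transfers to metric spaces. Write

$$\mu=\frac1K\sum_iF_i,\qquad f=\Big(\frac{dF_i}{d\mu}\Big)_{i\le K},\qquad\eta=f/K.$$

On a complete separable metric space $(\mathcal X,\rho)$, define $n^*(\mathcal X,h,\varepsilon)$ as above, but require power only at alternatives for which $|\eta(x)-\eta(y)|_1\le\rho(x,y)/h$ on a set of full $\mu$-measure. The null hypothesis is unrestricted.

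**Corollary 4.5.** *Let $0<\gamma<\varepsilon$. Suppose $\mathcal X$ has $m_-$ points at mutual distances at least $2h$, and a Borel partition into $m_+$ cells of diameter at most $\gamma h$. Then*
$$n^*(m_-,\varepsilon)\le n^*(\mathcal X,h,\varepsilon)\le n^*(m_+,\varepsilon-\gamma).$$
*In particular, let $\mathcal X$ be $[0,1]^d$ or a compact $d$-dimensional Riemannian manifold, and let $h\to0$ with everything else fixed. The optimal order is $h^{-d}/\log(1/h)$ if $\varepsilon<\varepsilon_1$, and $h^{-2d/3}$ if $\varepsilon_1<\varepsilon<\varepsilon_2$. The latter is attained by test (2) with the cells as categories.*

The proof is in Appendix E.

## 5 Examples

**Linear hypotheses.** Each of the following is linear and excludes linearly independent tuples:

- the span of the $F_i$ has dimension at most $r<K$;
- at most $r<K$ of the $F_i$ are distinct;
- $F_K$ is a mixture of $F_1,\dots,F_{K-1}$;
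- for $K\ge3$, $F_i=(1-t_i)F_1+t_iF_K$ for some $0=t_1\le\dots\le t_K=1$.

By Theorem 4.1, each has the sample size of the two-sample problem, up to constants. The third example with $K=3$ is the problem treated in [1].

**Similarity hypotheses.** If $\mathcal H$ contains one linearly independent tuple, then $\mathcal H^{\rm lin}$ contains every tuple, so $\varepsilon_1=\varepsilon_2$. The order is then $m/\log m$ for every $\varepsilon<\varepsilon_2$. This covers the hypothesis that the Bayes error under equal priors is at least a given value in $(0,1-1/K)$. It also covers the hypothesis that $F_i\le e^\delta F_j$ for all $i,j$, however small the fixed $\delta>0$ is.

**Latent populations.** Let $\mathcal H_r$ state that there are $r$ probability measures of which every $F_i$ is a mixture.

**Corollary 5.1.** *Fix $1\le r<K$. For $\mathcal H_r$ and every sufficiently small fixed $\varepsilon>0$,*
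$$n^*(m,\varepsilon)\asymp\begin{cases}m^{2/3},&r\le2,\\ m/\log m,&r\ge3.\end{cases}$$

The proof is in Appendix E. The dimension of the span is the usual lower bound for the number of populations [14]. From $r=3$ on, testing that bound and testing the number itself require different orders of sample size.

**The role of between-sample edges.** Take $K=4$ and six categories of equal pooled probability, with $\eta=(\mathbf 1\pm v_l)/4$ for $l=1,2,3$. If every $v_l$ equals $(1,1,-1,-1)$, then $F_1=F_2$ and $F_3=F_4$. If the $v_l$ are $(1,1,-1,-1)$, $(1,-1,1,-1)$ and $(1,-1,-1,1)$, then the $F_i$ are linearly independent. By (6) below, the two tuples have the same expected within-sample counts on the category graph. Their expected between-sample counts differ.

## 6 Discussion

For fixed $K$, the within-sample and between-sample edge counts test every nontrivial linear hypothesis at the optimal order. Detecting violations of a stable hypothesis beyond its linear relations takes order $m/\log m$ observations. Our optimality statements concern graphs built from categories or cells. For the MST we prove validity and consistency only. We have not determined the sample size at the critical separations $\varepsilon_1$ and $\varepsilon_2$, its dependence on $\varepsilon$ in Theorem 4.2(a), or its behavior when $K$ grows.

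## References

[1] M. Aliakbarpour, R. Kumar and R. Rubinfeld. Testing mixtures of discrete distributions. *COLT*, 2019.

[2] S. Athreya, B. B. Bhattacharya, Y. Dahiya, K. Das, S. Ghoshal, S. Maniyar and E. S. Roy. Third and fourth moment phenomena for monochromatic edges and applications to graph-based two-sample tests. arXiv:2610.29215, 2026.

[3] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith and P. White. Testing closeness of discrete distributions. *J. ACM*, 60, 2013.

[4] D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 24, 1953.

[5] S.-O. Chan, I. Diakonikolas, G. Valiant and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.

[6] H. Chen and J. H. Friedman. A new graph-based two-sample test for multivariate and object data. *J. Amer. Statist. Assoc.*, 112, 2017.

[7] H. Chen and N. R. Zhang. Graph-based tests for two-sample comparisons of categorical data. *Statist. Sinica*, 23, 2013.

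[8] C. Daskalakis, G. Kamath and J. Wright. Which distribution distances are sublinearly testable? *SODA*, 2018.

[9] P. de Jong. A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields*, 75, 1987.

[10] I. Diakonikolas and D. M. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.

[11] J. H. Friedman and L. C. Rafsky. Multivariate generalizations of the Wald–Wolfowitz and Smirnov two-sample tests. *Ann. Statist.*, 7, 1979.

[12] N. Henze and M. D. Penrose. On the multivariate runs test. *Ann. Statist.*, 27, 1999.

[13] Z. Huang and B. Sen. A kernel measure of dissimilarity between $M$ distributions. arXiv:2210.00634, 2022.

[14] H. Kasahara and K. Shimotsu. Non-parametric identification and estimation of the number of components in multivariate mixtures. *J. R. Stat. Soc. B*, 76, 2014.

[15] C. Kwon and E. Mbakop. Estimation of the number of components of nonparametric multivariate finite mixture models. *Ann. Statist.*, 49, 2021.

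[16] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113, 1999.

[17] S. Mukherjee, D. Agarwal, N. R. Zhang and B. B. Bhattacharya. Distribution-free multisample tests based on optimal matchings with applications to single cell genomics. *J. Amer. Statist. Assoc.*, 117, 2022.

[18] A. Petrie. Graph-theoretic multisample tests of equality in distribution for high dimensional data. *Comput. Statist. Data Anal.*, 96, 2016.

[19] A. Raghunathan, G. Valiant and J. Zou. Estimating the unseen from multiple populations. *ICML*, 2017.

[20] H. Song and H. Chen. New graph-based multi-sample tests for high-dimensional and non-Euclidean data. arXiv:2205.13787, 2022.

[21] G. Valiant and P. Valiant. The power of linear estimators. *FOCS*, 2011.

[22] P. Valiant. Testing symmetric properties of distributions. *SIAM J. Comput.*, 40, 2011.

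[23] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 47, 2019.

[24] Y. Zhu and H. Chen. Limiting distributions of graph-based test statistics on sparse and dense graphs. arXiv:2108.07446, 2021.

[25] J. E. Cohen and U. G. Rothblum. Nonnegative ranks, decompositions, and factorizations of nonnegative matrices. *Linear Algebra Appl.*, 190, 1993.

## Appendix A. Proofs of Theorems 2.1, 3.1 and 3.2

Extend each sample to an infinite i.i.d. sequence, so that $N_i$ observations are always available. We work in this Poisson model. Our tests reject only when their Poisson versions do. By Chebyshev's inequality, the two versions differ with probability at most $\sum_in_i^{-1/3}$.

Let $\mathsf E_X$ denote expectation given $X_1,\dots,X_N$ and $G$. Under this conditioning the labels $g_u$ are independent, and $g_u=i$ with probability $\nu_if_i(X_u)/\sum_l\nu_lf_l(X_u)$. Put $\zeta_u=z_{g_u}(V)$. Then $|\zeta_u|\le1$ and

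$$T(V)=\sum_{u<v}A_{uv}\langle\zeta_u,\zeta_v\rangle,\qquad\mathsf E_X\zeta_u=\Pi_Vy(X_u),\qquad y=\frac{(\min_l\nu_l)f}{\sum_l\nu_lf_l}.\tag{4}$$

If $V\subset\ker F$, then $\Pi_Vf=0$ almost everywhere, so the $\zeta_u$ are conditionally centered.

We will also use the inequality

$$D(F,\mathcal H^{\rm lin})\le\int|\Pi_Vf|\,d\mu\qquad(V\in\mathcal V).\tag{5}$$

To prove it, call the right side $\varrho$ and put $f'=(f-\Pi_Vf+|\Pi_Vf|\mathbf 1)/(1+\varrho)$. Since $\int f\,d\mu=\mathbf 1\perp V$, each coordinate of $f'$ integrates to one. Also $f'\ge f/(1+\varrho)$ coordinatewise, and $f'\perp V$. Thus $f'$ defines a tuple in $\mathcal H^{\rm lin}$ within distance $\varrho$ of $F$.

**Proof of Theorem 2.1.** Choose $V\in\mathcal V$ with $V\subset\ker F$. The summands in (4) are conditionally centered and uncorrelated, so $\mathsf E_XT(V)^2\le\|G\|^2$. Since $T\le T(V)$, Chebyshev's inequality gives the first claim.

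For the second, define $\zeta_u$ using the whole space $\ker F$, and let $\Xi=\sum_{u<v}A_{uv}\zeta_u\zeta_v^\top$. In the same way, $\mathsf E_X\|\Xi\|_{\rm F}^2\le\|G\|^2$. Every $V\subset\ker F$ satisfies $T(V)={\rm tr}(\Pi_V\Xi)\le\sqrt K\|\Xi\|_{\rm F}$. So no true hypothesis is rejected unless $\|\Xi\|_{\rm F}>\|G\|/\sqrt\alpha$. ∎

**Proof of Theorem 3.1.** We use the following theorem of de Jong [9]. Let $W=\sum_{u<v}W_{uv}$, where $W_{uv}$ is a function of the $u$-th and $v$-th of a family of independent variables and has mean zero given either one. Let $\sigma^2=\mathsf{Var}\,W$. If $\max_u\sum_v\mathsf EW_{uv}^2=o(\sigma^2)$ and $\mathsf EW^4/\sigma^4\to3$, then $W/\sigma\Rightarrow N(0,1)$.

It suffices to bound the conditional rejection probability along deterministic sequences of observations and graphs with $\|A\|^2/|G|\to0$. Choose $V\in\mathcal V$ with $V\subset\ker F$, and put $\sigma^2=\mathsf E_XT(V)^2=\mathsf E_X\hat\sigma^2(V)$. Let $b=\|A\||G|^{1/2}$, so that $b=o(\kappa)$. Every degree is at most $\|A\|^2$. Hence

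$$\sum_u\deg(u)^2\le2b^2,\qquad{\rm tr}\,A^4\le2b^2.$$

Pass to a subsequence along which $\sigma^2/\kappa$ converges in $[0,\infty]$. If the limit is zero, then $T(V)/\sqrt\kappa\to0$ in probability, and the rejection probability tends to zero.

Otherwise $b=o(\sigma^2)$. The variance of $\hat\sigma^2(V)$ is at most $\sum_u\deg(u)^2$, so $\hat\sigma^2(V)/\sigma^2\to1$ in probability. The first condition of de Jong holds because the maximum degree is at most $\sqrt2\,b$.

For the second condition, expand the fourth cumulant of $T(V)$ over quadruples of edges. Each term is bounded. It vanishes unless the four edges form a connected multigraph with no vertex of degree one. Such a multigraph is a four-cycle or has at most three vertices. The cumulant is therefore $O({\rm tr}\,A^4+\sum_u\deg(u)^2)=o(\sigma^4)$.

Thus $T(V)/\hat\sigma(V)\Rightarrow N(0,1)$. The claim follows because $Z>z_\alpha$ implies $T(V)>z_\alpha\hat\sigma(V)$. ∎

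**Proof of Theorem 3.2.** Let $\lambda_i$ be the limiting proportions. The function $y$ in (4) converges uniformly to $y_\infty=\lambda_{\min}f/\langle\lambda,f\rangle$. Write $y_u=y_\infty(X_u)$. Each $R_{ij}$ has conditional variance at most $\Delta^2N$. Hence, uniformly in $V$,

$$T(V)=\sum_{uv\in G}\langle\Pi_Vy_u,\Pi_Vy_v\rangle+o_P(N)\ge\frac12\sum_u|\Pi_Vy_u|^2-\frac12\sum_{uv\in G}|y_u-y_v|^2+o_P(N).$$

By Lusin's theorem, $y_\infty$ is uniformly continuous on a compact set of $\mu$-measure arbitrarily close to one. Since the degrees are bounded and long edges are rare, the last sum is $o_P(N)$.

Apply the law of large numbers to $\sum_uy_uy_u^\top$. It shows that $N^{-1}\sum_u|\Pi_Vy_u|^2$ converges, uniformly in $V\in\mathcal V$, to

$$\lambda_{\min}^2\int\frac{|\Pi_Vf|^2}{\langle\lambda,f\rangle}\,d\mu\ge\lambda_{\min}^2D(F,\mathcal H^{\rm lin})^2.$$

The inequality follows from Cauchy–Schwarz and (5). So $T\ge cN$ with probability tending to one, for some $c>0$. Both $\|G\|$ and the denominators in $Z$ are $O_P(\sqrt N)$. ∎

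## Appendix B. Proof of Theorem 4.1

**(a)** Write $\nu$ for the common value of the $\nu_i$, and put $m_*=\min(m,Kn)$. The category sizes $q_j$ are independent Poisson variables with means $\lambda_j=K\nu\mu_j$. Given these sizes, the labels in category $j$ are i.i.d. with law $\eta_j$. We have $\mathbf R=\sum_jW_j$ with independent terms

$$W_j=\frac1{q_j}\sum_{u\ne v\text{ in category }j}e_{g_u}e_{g_v}^\top,$$

where $W_j=0$ if $q_j\le1$. Therefore

$$\mathbf B:=\mathsf E\mathbf R=\sum_j\omega(\lambda_j)\eta_j\eta_j^\top,\qquad\omega(\lambda)=\mathsf E({\rm Poi}(\lambda)-1)_+=\lambda-1+e^{-\lambda}.\tag{6}$$

The inequality $e^{-\lambda}\ge(2-\lambda)/(2+\lambda)$ gives both $\omega(\lambda)\ge\lambda^2/(2+\lambda)$ and $\lambda(1-e^{-\lambda})\le2\omega(\lambda)$. By Cauchy–Schwarz and (5), every $V\in\mathcal V$ satisfies

$${\rm tr}(\Pi_V\mathbf B)\ge\frac{\big(\sum_j\lambda_j|\Pi_V\eta_j|\big)^2}{\sum_j(2+\lambda_j)}\ge\frac{\nu^2\varepsilon^2}{2m+K\nu}\ge\frac{n^2\varepsilon^2}{12\max(m,Kn)}.\tag{7}$$

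We next control the fluctuations for all $V$ at once. Let $a,b$ be unit vectors, and put $\bar a=\langle a,\eta_j\rangle$, $\bar b=\langle b,\eta_j\rangle$ and $\xi_u=e_{g_u}-\eta_j$. Given $q_j=q\ge2$,

$$a^\top W_jb=(q-1)\bar a\bar b+\frac{q-1}q\sum_u\big(\bar a\langle b,\xi_u\rangle+\bar b\langle a,\xi_u\rangle\big)+\frac1q\sum_{u\ne v}\langle a,\xi_u\rangle\langle b,\xi_v\rangle.$$

The last two terms are centered and uncorrelated, with variances at most $2(q-1)(\bar a^2+\bar b^2)$ and $2$. The Poisson Poincaré inequality $\mathsf{Var}\,\phi(q)\le\lambda\,\mathsf E(\phi(q+1)-\phi(q))^2$ gives $\mathsf{Var}\,(q_j-1)_+\le2\omega(\lambda_j)$. Hence

$$\mathsf{Var}(a^\top W_jb)\le4\omega(\lambda_j)(\bar a^2+\bar b^2)+2\,\mathsf P(q_j\ge2).$$

Summing over $j$ gives $\mathsf{Var}(a^\top\mathbf Rb)\le4(a^\top\mathbf Ba+b^\top\mathbf Bb)+2m_*$. Apply this in an orthonormal eigenbasis of $\mathbf B$. For $t=80K^2\sqrt{m_*}/\alpha$ we obtain

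$$\mathsf E\big\|(\mathbf B+tI)^{-1/2}(\mathbf R-\mathbf B)(\mathbf B+tI)^{-1/2}\big\|_{\rm F}^2\le K^2\Big(\frac8t+\frac{2m_*}{t^2}\Big)\le\frac\alpha8.$$

With probability at least $1-\alpha/2$, this norm is at most $1/2$. In that case $\mathbf R\succeq(\mathbf B-tI)/2$, and (7) gives

$$T\ge\frac{n^2\varepsilon^2}{24\max(m,Kn)}-\frac{Kt}2.$$

If $C$ is large, then all $N_i\le n$ with probability at least $1-\alpha/2$, and on that event $\|G\|^2\le2m_*$. It therefore suffices that $n^2\varepsilon^2\ge C'\max(m,Kn)\sqrt{m_*}$ for a constant $C'=C'(K,\alpha)$. When $Kn\le m$, this follows from $n\ge Cm^{2/3}\varepsilon^{-4/3}$. When $Kn>m$, it follows from $n\ge Cm^{1/2}\varepsilon^{-2}$.

**(b)** We use the lower bound of [5]. For large $m'$ and small $\delta$, distinguishing $p=q$ from $\|p-q\|_1\ge\delta$ on $m'$ categories, with both errors at most $1/3$, requires at least a constant times $m'^{2/3}\delta^{-4/3}+m'^{1/2}\delta^{-2}$ observations.

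Let $m'=\lfloor m/K\rfloor$. Define $F_i$ on $\{1,\dots,K\}\times\{1,\dots,m'\}$ by drawing $l$ uniformly, and then drawing the second coordinate from $q$ if $l=i$ and from $p$ otherwise. The $K$ samples can be simulated from $Kn$ observations of each of $p$ and $q$.

If $p=q$, the $F_i$ are equal. Such a tuple belongs to every stable hypothesis, as a constant kernel shows.

In general, take $F'\in\mathcal H$. Since $\mathcal H$ is linear and does not contain every tuple, $\ker F'$ contains some $a$ with $|a|_1=1$. Then

$$\frac{\|p-q\|_1}K=\Big\|\sum_ia_iF_i\Big\|_1=\Big\|\sum_ia_i(F_i-F_i')\Big\|_1\le2KD(F,F').$$

So a test of $\mathcal H$ at separation $\varepsilon$ solves the two-sample problem with $\delta=2K^2\varepsilon$. ∎

## Appendix C. Lower bounds in Theorem 4.2

### C.1 Tuples that are close to equality

The following lemma is a statement about the comparison of experiments in the sense of [4].

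**Lemma C.1.** *For every tuple $F^*$ there is $c_*>0$ with the following property. Let $F$ be a tuple on a finite set with $\ker F\supset\ker F^*$, and suppose $|\eta_j-\mathbf 1/K|\le c_*$ whenever $\mu_j>0$. Then $F=F^*Q$ for some Markov kernel $Q$.*

*Proof.* Put $y^*=\eta^*-\mathbf 1/K$ and $\Sigma=\int y^*y^{*\top}d\mu^*$. The null space of $\Sigma$ is $\ker F^*\oplus\mathbb R\mathbf 1$. So for $\mu_j>0$, the vector $y_j=\eta_j-\mathbf 1/K$ lies in the range of $\Sigma$. With $\Sigma^+$ the pseudoinverse, set $c_*=1/(1+\|\Sigma^+\|)$ and

$$Q(x,j)=\mu_j\big(1+y^*(x)^\top\Sigma^+y_j\big).$$

This is nonnegative because $|y^*|\le1$. It sums to one over $j$ because $\sum_j\mu_jy_j=0$. Finally, since $\int y^*d\mu^*=0$,

$$\int K\eta^*(x)Q(x,j)\,d\mu^*(x)=K\mu_j\big(\mathbf 1/K+\Sigma\Sigma^+y_j\big)=K\mu_j\eta_j.$$

This says that $F^*Q=F$. ∎

### C.2 Priors made of blocks

In both parts of the theorem we can choose a tuple $\theta$ on $J$ categories and $\delta\in(0,1)$ such that

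$$D(\theta,\mathcal H)\ge\varepsilon+4\delta.$$

In part (a) we choose $\theta\in\mathcal H^{\rm lin}$. Regard $\theta$ as a $K\times J$ matrix whose rows sum to one. Let $\theta^1,\dots,\theta^J$ be the cyclic shifts of its columns. Their average is the matrix $b$ with all entries $1/J$.

A *block* is a nonnegative $K\times J$ matrix $x$ whose rows have a common sum $t(x)$, called its mass. Let $M=\lfloor m/J\rfloor$. Blocks $x^1,\dots,x^M$ with total mass $t_+>0$ define a tuple on at most $m$ categories by

$$F_i(l,j)=x^l_{ij}/t_+.$$

All rows have the same normalizing constant, so any relation shared by the blocks holds exactly for $F$.

Suppose that, for some $s>0$,

$$\begin{gathered}\text{at least }M/2\text{ blocks belong to }\{s\theta^1,\dots,s\theta^J\},\\ \text{and the others have total mass at most }2\delta sM.\end{gathered}\tag{8}$$

Send each category of a block $s\theta^l$ to the column of $\theta$ from which it came, and send all other categories to column 1. The image of $F$ is within distance $4\delta$ of $\theta$. By (3), $D(F,\mathcal H)\ge\varepsilon$.

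Let $P_x$ be the law of a matrix of independent Poisson counts with means $x_{ij}$. For a prior $\pi$ on blocks, put $P_\pi=\int P_x\,d\pi(x)$. We will construct $s$, with $sM\to\infty$, and priors $\pi_0,\pi_1$ with three properties.

1. Under $\pi_0^{\otimes M}$, with probability tending to one, $F\in\mathcal H$ and $t_+\ge sM/2$.
2. Under $\pi_1^{\otimes M}$, (8) holds with probability tending to one.
3. ${\rm TV}(P_{\pi_0}^{\otimes M},P_{\pi_1}^{\otimes M})\le1/4$ for large $m$.

These properties imply $n^*(m,\varepsilon)>n:=\lfloor sM/4\rfloor$ for large $m$. Indeed, given the blocks, the counts in row $i$ can be randomly ordered into ${\rm Poi}(t_+)$ i.i.d. observations from $F_i$. With probability tending to one, every row supplies at least $n$ observations. A successful test with at most $n$ observations per sample would then force the distance in property 3 to be at least $1-2\alpha-o(1)\ge1/3-o(1)$.

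### C.3 Part (b)

We hide rare categories among more frequent ones that are common to all samples, as in [3, 10, 22]. Let $s=c_0M^{-1/3}$ and $w=\delta s$. Under both priors, a block equals $b$ with probability $w$. Otherwise it equals $sb$ under $\pi_0$, and a uniformly chosen $s\theta^l$ under $\pi_1$. Under $\pi_0$ the $F_i$ are equal. Properties 1 and 2 follow from binomial concentration.

For a count matrix $k$ with total $|k|$, we have $P_x(k)=e^{-Kt(x)}x^k/k!$ in multi-index notation. Since the $\theta^l$ average to $b$, the laws $P_{\pi_0}$ and $P_{\pi_1}$ agree when $|k|\le1$. For $|k|\ge2$,

$$|P_{\pi_1}(k)-P_{\pi_0}(k)|\le s^{|k|}/k!,\qquad P_{\pi_0}(k)\ge we^{-K}J^{-|k|}/k!.$$

It follows that

$$\chi^2(P_{\pi_1},P_{\pi_0})\le\frac{e^K}w\sum_{g\ge2}\frac{(KJ^2s^2)^g}{g!}\le Cs^3,$$

where $C$ depends only on $K$, $J$ and $\delta$. The $\chi^2$ divergence of the products is at most $\exp(Cc_0^3)-1$. Property 3 follows for small $c_0$. Since $sM\asymp m^{2/3}$, this proves the lower bound in (b).

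### C.4 Part (a)

We match moments by duality, following the method of [16, 23]. Here the null prior must lie in a narrow cone, and the alternative prior must put nearly all its mass on copies of $\theta$.

*Step 1: a cone of null blocks.* Choose $F^*\in\mathcal H$ with $\ker F^*\subset\ker\theta$. Let $\mathcal U$ be the vector space of real $K\times J$ matrices with equal row sums and with all columns orthogonal to $\ker F^*$. It contains $b$ and every $\theta^l$.

Let $S$ be a closed ball of positive radius about $b$ in the affine space $\{x\in\mathcal U:t(x)=1\}$. Take it so small that each member has positive entries, and each of its columns, normalized to sum to one, is within $c_*$ of $\mathbf 1/K$. Set

$$L=\lceil2\log m\rceil,\qquad B=\frac L{2e^2K},\qquad s_0=\frac B{L^2},\qquad\mathcal C=\{\tau v:v\in S,\ 0\le\tau\le B\}.$$

By Lemma C.1, every tuple built from blocks in $\mathcal C$ belongs to $\mathcal H$.

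*Step 2: a polynomial inequality.* Let $s=c_1s_0$, where $c_1\in(0,1)$ will not depend on $m$. For a real polynomial $P$ of degree at most $L$ on $\mathcal U$, define

$$\Gamma(P)=\frac1J\sum_lP(s\theta^l)-P(sb).$$

We claim that, for small $c_1$,

$$|\Gamma(P)|\le\delta s\,\sup_{x\in\mathcal C}\frac{|P(x)|}{s+t(x)}.\tag{9}$$

We use Bernstein's inequality: a polynomial of degree at most $k$ that is bounded by one on $[-1,1]$ has modulus at most $(|z|+|z^2-1|^{1/2})^k$ at every complex $z$.

By scaling, assume $|P|\le s+t$ on $\mathcal C$. Write $P=\sum_kP_k$ with $P_k$ homogeneous of degree $k$. For $v\in S$, the polynomial

$$p(\tau)=\frac{P(\tau v)-P(0)}\tau=\sum_{k\ge1}P_k(v)\tau^{k-1}$$

is bounded by 3 on $[s_0,B]$. The increasing affine map from $[s_0,B]$ to $[-1,1]$ sends the complex disc $|\tau|\le s_0$ into $|z+1|\le4/(L^2-1)$. There $|z|+|z^2-1|^{1/2}\le1+O(1/L)$. Hence $|p|\le C_0$ on the disc, for an absolute constant $C_0$. Cauchy's estimate gives

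$$|P_k(v)|\le C_0s_0^{1-k}\qquad(v\in S,\ k\ge1).$$

Choose $r_1\in(0,1]$ such that $b+\tau(\theta^l-b)\in S$ for all $|\tau|\le r_1$ and all $l$. Bernstein's inequality along this line gives $|P_k(\theta^l)|\le(2/r_1)^kC_0s_0^{1-k}$.

The terms of degrees zero and one cancel in $\Gamma(P)$, because the $\theta^l$ average to $b$. For $c_1\le r_1/4$ we therefore have

$$|\Gamma(P)|\le2C_0s_0\sum_{k\ge2}\Big(\frac{2c_1}{r_1}\Big)^k\le\frac{16C_0c_1}{r_1^2}\,s.$$

This proves (9) for small $c_1$.

*Step 3: the priors.* By (9) and the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $\mathcal C$ such that

$$\int P\,d\sigma=\Gamma(P)\quad(\deg P\le L),\qquad\int(s+t)\,d|\sigma|\le\delta s.$$

Taking $P=1$ shows that $\sigma^+$ and $\sigma^-$ have the same total mass $w$, and $w\le\delta/2\le1/2$. Writing $[x]$ for the point mass at $x$, define

$$\pi_0=\frac{[sb]+\sigma^+}{1+w},\qquad\pi_1=\frac{J^{-1}\sum_l[s\theta^l]+\sigma^-}{1+w}.$$

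These are probability measures with the same moments up to degree $L$, and $\pi_0$ is supported on $\mathcal C$.

Note that $sM\asymp m/\log m$. Under each prior the first component has probability at least $2/3$. So at least $M/2$ blocks come from it, with probability tending to one. The total mass of the remaining blocks has mean at most $\delta sM$ and variance at most $B\delta sM=o((sM)^2)$. Properties 1 and 2 follow.

*Step 4: the count distributions.* In $P_x(k)=e^{-Kt(x)}x^k/k!$, expand the exponential as a power series. Terms of total degree at most $L$ have the same integral under both priors. The absolute values of the terms of total degree $g$, summed over $k$, add up to $(2Kt(x))^g/g!$. Since $t(x)\le B$ under both priors,

$${\rm TV}(P_{\pi_0},P_{\pi_1})\le\sum_{g>L}\frac{(2KB)^g}{g!}\le\sum_{g>L}e^{-g}\le m^{-2}.$$

The products are thus within $1/m$ of each other in total variation. This gives property 3 and proves the lower bound in (a). ∎

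## Appendix D. Upper bounds in Theorem 4.2

**Part (b).** By the triangle inequality, $D(F,\mathcal H)\ge\varepsilon$ implies $D(F,\mathcal H^{\rm lin})\ge\varepsilon-\varepsilon_1>0$. Theorems 2.1 and 4.1(a) give the result.

**Part (a).** Estimators with this order of sample size are familiar for symmetric functionals [19, 21, 23]. We give a direct construction that covers every stable hypothesis.

*Step 1: reduction to finitely many functionals.* Fix an integer $k$ with $\sqrt{K/k}\le\varepsilon/2$. For a vector $a$ of $K$ nonnegative integers with sum $k$, let

$$\psi_a(\eta)=\frac{k!}{a!}\eta^a,\qquad w_a(F)=\sum_j\mu_j\psi_a(\eta_j).$$

Multinomial variances give $\sum_a\psi_a(\eta)|a/k-\eta|_1\le\sqrt{K/k}$.

Take two tuples $F,F'$ on $\{1,\dots,m\}$. Let $\mu^a(j)=\mu_j\psi_a(\eta_j)/w_a(F)$, or any probability vector if $w_a(F)=0$. Define the Markov kernel $Q(j',j)=\sum_a\psi_a(\eta'_{j'})\mu^a(j)$. At category $j$, the vectors $F/K$ and $F'Q/K$ are, respectively,

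$$\sum_aw_a(F)\mu^a(j)\,\eta_j\qquad\text{and}\qquad\sum_a\mu^a(j)\sum_{j'}\mu'_{j'}\psi_a(\eta'_{j'})\,\eta'_{j'}.$$

Replace the final factors $\eta_j$ and $\eta'_{j'}$ by $a/k$. Each replacement changes the array by at most $\sqrt{K/k}$ in $\ell_1$ norm, summed over $j$. After the replacements, the arrays differ by at most $|w(F)-w(F')|_1$. Hence

$$D(F,F'Q)\le\varepsilon/2+\tfrac12|w(F)-w(F')|_1.$$

If $F'\in\mathcal H$ and $D(F,\mathcal H)\ge\varepsilon$, it follows that $|w(F)-w(F')|_1\ge\varepsilon$.

It is therefore enough to find an estimator with $|\hat w-w(F)|_1<\varepsilon/2$ with probability tending to one, uniformly in $F$. We then reject when $\hat w$ is at distance at least $\varepsilon/2$ from $w(F')$ for every $F'\in\mathcal H$.

*Step 2: a correction for small categories.* Constants below depend only on $K$ and $k$. Put $L=\lceil(\log m)/(2k)\rceil$ and $B=4kL$. Let $\phi$ be the Fejér polynomial defined by

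$$\phi(B\sin^2\vartheta)=\Big(\frac{\sin L\vartheta}{L\sin\vartheta}\Big)^2.$$

Then $\phi(0)=1$, and $0\le\phi(\lambda)\le\min\{1,B/(L^2\lambda)\}$ on $(0,B]$. For complex $\vartheta$ we have $|\sin L\vartheta/\sin\vartheta|\le Le^{L|{\rm Im}\,\vartheta|}$ and $|{\rm Im}\,\vartheta|\le|\sin\vartheta|$. So $|\phi(\lambda)|\le\exp\sqrt{L|\lambda|/k}$ for all complex $\lambda$.

Define numbers $h(q)$ by

$$H(\lambda):=\lambda\Big(\sum_{l=0}^k\frac{\lambda^l}{l!}\Big)\big\{1-(1-\phi(\lambda))^k\big\}=\sum_{q\ge0}h(q)\frac{\lambda^q}{q!}.$$

Near zero, $H(\lambda)=\lambda e^\lambda+O(\lambda^{k+1})$. Thus $h(q)=q$ for $q\le k$. Moreover,

$$|H(\lambda)|\le C(1+|\lambda|)^{k+1}e^{\sqrt{kL|\lambda|}}.\tag{10}$$

On $[0,B]$ we have $0\le e^{-\lambda}H(\lambda)\le k\lambda\phi(\lambda)\le4k^2/L$. For $\lambda\ge B$ we have $\sqrt{kL\lambda}\le\lambda/2$, so (10) gives $e^{-\lambda}|H(\lambda)|\le C/L$. Therefore

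$$\sup_{\lambda\ge0}|\mathsf E\,h({\rm Poi}(\lambda))|\le C/L.\tag{11}$$

For $q\ge1$, Cauchy's estimate on the circle $|\lambda|=q$, together with (10) and Stirling's formula, gives

$$|h(q)|\le Ce^{-q/2+\sqrt{kLq}}\le Ce^{kL/2}\le C'm^{1/4}.\tag{12}$$

*Step 3: the estimator.* Use the Poisson model of Appendix B. Let $U_{ja}$ be the fraction of $k$-subsets of category $j$ whose label counts equal $a$, with $U_{ja}=0$ if $q_j<k$. Put

$$\hat w_a=\frac1{K\nu}\sum_j\{q_j-h(q_j)\}U_{ja}.$$

The factor in braces vanishes for $q_j<k$. So the $j$-th summand has mean $\{\lambda_j-\mathsf Eh(q_j)\}\psi_a(\eta_j)$. By (11),

$$|\mathsf E\hat w-w(F)|_1\le Cm/(\nu L).$$

Given $q_j=q\ge k$, the U-statistic $U_{ja}$ has variance at most $k/q$. The function $q\mapsto q\,1\{q\ge k\}$ is $k$-Lipschitz on the integers. Hence $\mathsf{Var}(q_jU_{ja})\le(k+k^2)\lambda_j$. By independence and (12),

$$\mathsf{Var}\,\hat w_a\le C(\nu+m^{3/2})/\nu^2.$$

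Take $n=\lceil C_2m/\log m\rceil$ with $C_2$ large. The bias is then at most $\varepsilon/4$, and the variances tend to zero uniformly in $F$. The number of indices $a$ is fixed, so the proof is complete. ∎

## Appendix E. Proofs of the corollaries

**Proof of Corollary 4.5.** Embed $\{1,\dots,m_-\}$ as the separated points. The embedding has a measurable left inverse, so it preserves membership in $\mathcal H$ and, by (3), distance to $\mathcal H$. The Lipschitz condition holds on these points because $|\eta(x)-\eta(y)|_1\le2$. This gives the lower bound.

For the upper bound, replace each observation by its cell, and call the resulting tuple $F^\circ$. If $F\in\mathcal H$, then $F^\circ\in\mathcal H$. Let $Q$ draw a point from $\mu$ conditioned on the given cell. The tuple $F^\circ Q$ has pooled law $\mu$, and its function $\eta$ is the cellwise average of the original one. For a Lipschitz alternative, this gives $D(F,F^\circ Q)\le\gamma$. By (3),

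$$D(F^\circ,\mathcal H)\ge D(F^\circ Q,\mathcal H)\ge\varepsilon-\gamma.$$

On a cube or a compact manifold we can take $m_\pm\asymp h^{-d}$. Choose $\gamma$ so small that $\varepsilon-\gamma$ and $\varepsilon$ fall in the same case of Theorem 4.2. ∎

**Proof of Corollary 5.1.** We first show that $\mathcal H_r^{\rm lin}$ consists of the tuples whose span has dimension at most $r$. Every member of $\mathcal H_r^{\rm lin}$ clearly has this property.

Conversely, take such a tuple $F$. The convex hull of the $F_i$ has dimension at most $r-1$, and $\mu$ lies in its relative interior. The hull therefore contains a simplex of the same dimension, with at most $r$ vertices, that has $\mu$ in its relative interior. For small $t>0$, the measures $(1-t)\mu+tF_i$ all lie in this simplex. They form a tuple in $\mathcal H_r$ with the same relations as $F$, so $F\in\mathcal H_r^{\rm lin}$.

If $r\le2$, the convex hull is a point or a segment, and its endpoints serve as the populations. Thus $\mathcal H_r$ is linear. It does not contain every tuple, since $r<K$, and Theorem 4.1 applies.

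For $r\ge3$ we use the classical example that separates rank from nonnegative rank (see [25]). For $i=1,\dots,4$, let $F_i$ be uniform on $\{i,i+1\}$, with addition modulo 4. For $5\le i\le r+1$, let $F_i$ be the point mass at $i$. Let any remaining $F_i$ equal $F_1$. Since $F_1+F_3=F_2+F_4$, the span has dimension at most $r$.

In any mixture representation, each $F_i$ with $i\le r+1$ uses a population that charges $i$ and is supported inside the support of $F_i$. No population can do this for two indices $i\ne j$, since that would require both $F_i(j)>0$ and $F_j(i)>0$. Hence $F\in\mathcal H_r^{\rm lin}\setminus\mathcal H_r$.

On a fixed finite set, $\mathcal H_r$ is compact, being a continuous image of a product of simplices. So $D(F,\mathcal H_r)>0$, which gives $\varepsilon_1>0$. Theorem 4.2(a) now applies. ∎
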